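\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newcommand{\nn}[1]{\|#1\|_n}
\newcommand{\core}{\textsc{CoRe}}
\newcommand{\bs}{\textsc{BS-CoRe}}
\newcommand{\wl}{\textsc{WL-CoRe}}

\title{Mixing-Free Learning of Gaussian Graphical Models\\ from an Unknown Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing mixing-free methods for learning a Gaussian graphical model from one trajectory require the data to come from Glauber dynamics, with every update visible. We show that for a system observed in equilibrium the dynamics need not be known at all. We allow any Markov chain that preserves the Gaussian law and has a \emph{local gap} $\gamma$, meaning that it satisfies a Poincar\'e inequality for one coordinate at a time. Gibbs, Metropolis and Langevin samplers have a local gap even when their relaxation time is arbitrarily large. For $p$ variables, maximum degree $d$ and minimum normalized edge strength $\kappa$, we give two algorithms. The first recovers the graph from $\gamma^{-1}\{O(\kappa^{-2}\log p)+\widetilde O(d/\kappa)\}$ observations, and its leading term is optimal. The second runs in polynomial time and needs $\widetilde O(d^2\Lambda^2/(\gamma\kappa^2))$ observations, where $\Lambda$ measures the size of the moves of the chain. The parameter $\Lambda$ is polylogarithmic for standard local samplers, whatever the condition number. Both algorithms work with the empirical covariance of the raw trajectory. This matrix can be very far from the true covariance, but we prove that it satisfies Gaussian integration by parts approximately and uniformly, and that this suffices. The guarantees extend to warm starts, and we show that in this generality they cannot hold uniformly over all starts.
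\end{abstract}

\section{Introduction}

A Gaussian graphical model (GGM) records the conditional dependencies among $p$ jointly Gaussian variables in the zero pattern of their precision matrix $\Theta$. Structure learning is the task of recovering this pattern from data. From independent samples, $O(d\kappa^{-2}\log p)$ observations suffice regardless of the condition number~\cite{MVL20}, and $\Omega(\kappa^{-2}\log p)$ are necessary~\cite{WWR10}. Here $d$ is the maximum degree and $\kappa$ is the smallest nonzero partial correlation in absolute value.

In this paper the data are successive states of one evolving system. The record may be far shorter than the relaxation time of the system, so it cannot be thinned into independent samples. Recent work shows that this is no obstacle when the system follows random-scan Glauber dynamics. Shen, Wu, Majid and Moitra~\cite{SWMM26} recover the graph in polynomial time from $O(d^3\kappa^{-5}\log p)$ updates per node. Tirukkonda and Dasarathy~\cite{TD26} need only $\widetilde O(d^2\kappa^{-2})$ updates per node, using a search over $O(p^{2d+1})$ candidates. They ask whether polynomial time, the rate $\kappa^{-2}$ and freedom from mixing can be had together, and whether other dynamics can be treated.

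Both analyses depend on the exact form of the Gibbs update, which writes each new value as a linear regression on the neighbors plus an independent Gaussian. A Metropolis step does not have this form, and neither does a record in which several coordinates change between observations. Moreover, a GGM is a statement about an equilibrium, and it says nothing about the process that maintains the equilibrium. This leads to the question we study: \emph{can the graph be learned without mixing when the dynamics is unknown?}

We show that it can, for a stationary or warmly started chain. In place of a spectral gap we assume a local gap: the variance that a function loses in one step must control the part of its variance due to any single coordinate. The chain may be nonlinear and non-reversible, its trajectory need not be Gaussian, and no update labels are observed.

Our algorithms use the empirical covariance $\widehat\Sigma$ of the raw trajectory. This matrix was set aside in~\cite{TD26} for a natural reason: before mixing, the slow directions have barely moved, and $\widehat\Sigma$ bears little resemblance to $\Theta^{-1}$. However, nodewise regression needs much less than $\widehat\Sigma\approx\Theta^{-1}$. In coordinates where $\Theta_{ii}=1$, it needs only
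\begin{equation}\label{eq:intro}
\|(\Theta\widehat\Sigma-I)u\|_\infty\le\eta\,(u^\top\widehat\Sigma u)^{1/2}\qquad\text{for all sparse }u,
\end{equation}
with $\eta$ small. The $i$th entry on the left is the empirical error in an integration by parts in the single variable $x_i$. We prove that a local gap is enough to control it.

Slow motion also helps with computation. On independent samples, the Lasso is hampered by coordinates whose marginal variance is much larger than their conditional variance. Along a short stretch of a local chain, a coordinate moves by only a modest multiple of its conditional standard deviation. We weight the Lasso penalty by these observed movements, and the size of the moves takes the place of the condition number. The resulting regression has error of order $n^{-1/4}$ after $n$ observations. A bias correction squares this error and yields the rate $\kappa^{-2}$.

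Our contributions are as follows, with $\widetilde O$ hiding polylogarithmic factors.
\begin{itemize}
\item We prove a strengthened form of~\eqref{eq:intro} for every stationary chain with local gap $\gamma$ (Proposition~\ref{prop:stein}).
\item We give an algorithm, \bs{}, that recovers the graph from $\gamma^{-1}\{O(\kappa^{-2}\log p)+\widetilde O(d/\kappa)\}$ observations of any such chain (Theorem~\ref{thm:bs}). The first term cannot be improved (Proposition~\ref{prop:lower}).
\item We give a polynomial-time algorithm, \wl{}, that needs $\widetilde O(d^2\Lambda^2/(\gamma\kappa^2))$ observations (Theorem~\ref{thm:wl}). For Glauber, Metropolis-within-Gibbs and Langevin dynamics with properly scaled steps, this is $\widetilde O(d^2/\kappa^2)$ sweeps, with no dependence on any condition number. For equilibrium data, this answers both questions of~\cite{TD26}.
\item We show that a start with density at most $M$ relative to equilibrium costs a factor polynomial in $\log M$, and that a polynomial dependence on $\log M$ is unavoidable already for Metropolis dynamics (Section~\ref{sec:start}).
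\end{itemize}
The guarantees of~\cite{SWMM26,TD26} allow worst-case initial states, which ours do not. The last item shows that this feature cannot be kept for general dynamics.

\paragraph{Paper organization.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} defines the class of chains and gives examples. Section~\ref{sec:meta} describes the template shared by the two algorithms, and Section~\ref{sec:stein} develops the main probabilistic tool. Sections~\ref{sec:bs} and~\ref{sec:wl} treat \bs{} and \wl{}. Section~\ref{sec:start} concerns the initial state, and Section~\ref{sec:discussion} concludes. Full proofs are in the appendices.

\section{Related Work}\label{sec:related}

\paragraph{Structure learning from independent samples.}
Nodewise regression goes back to Meinshausen and B\"uhlmann~\cite{MB06}. Misra, Vuffray and Lokhov~\cite{MVL20} removed all conditioning assumptions by exhaustive search, and Kelner et al.~\cite{KKMR21} showed that ill-conditioned Gaussian designs can defeat even a preconditioned Lasso. We borrow the square-root Lasso from Belloni, Chernozhukov and Wang~\cite{BCW11} and the bias-corrected residual correlation from Liu~\cite{Liu13}. The two-term error bound in Theorem~\ref{thm:bs} has the form found by Ren et al.~\cite{RSZZ15} for independent samples with bounded spectrum.

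\paragraph{Structure learning from dynamics.}
Bresler, Gamarnik and Shah~\cite{BGS18} initiated this subject for Ising models. Gaitonde and Mossel~\cite{GM24} treated block and round-robin updates, and Gaitonde, Moitra and Mossel~\cite{GMM25} treated a class of reversible single-site Ising chains that includes Metropolis. The Gaussian problem was introduced in~\cite{TRD25}, and the closest results to ours are those of~\cite{SWMM26,TD26} described above. Guarantees for general time series~\cite{CXW13,BM15} and for linear diffusions~\cite{BIM10} involve a global measure of dependence or stability. Jayakumar et al.~\cite{JLMV24} showed that discrete models can be learned from independent draws of a metastable law, because its single-site conditionals are nearly correct. Our results follow a similar principle, for one dependent trajectory of unbounded variables.

\paragraph{Time averages of Markov chains.}
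Bounding exponential moments by operator norms is the standard route to concentration under a global gap~\cite{LP04}. It is also classical that particular observables average quickly without a global gap~\cite{KV86}, and the theory of hydrodynamic limits combines local gaps with the Feynman--Kac formula~\cite{KL99}. Lemma~\ref{lem:exp} is a discrete-time estimate of this kind, and we apply it to conditionally symmetric variables in the manner of de la Pe\~na~\cite{dlP99}. We pass from sparse to dense vectors by Maurey's sampling argument, as in the transfer principle of Oliveira~\cite{Oli13}.

\section{Setup and Notation}\label{sec:setup}

\textbf{Notation.} The letters $c$ and $C$ denote positive universal constants that may change between appearances. A vector is $k$-sparse if it has at most $k$ nonzero entries. For sequences $f,g\in\R^n$ we write $\ip fg=n^{-1}\sum_tf_tg_t$ and $\nn f^2=\ip ff$. Given observations $X^{(1)},\dots,X^{(n)}$, we identify a function $f$ on $\R^p$ with the sequence $(f(X^{(t)}))_{t\le n}$, and write $u^\top X$ for the sequence $(u^\top X^{(t)})_{t\le n}$. Thus $\nn{u^\top X}^2=u^\top\widehat\Sigma u$, where $\widehat\Sigma=n^{-1}\sum_tX^{(t)}X^{(t)\top}$.

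\subsection{Gaussian Graphical Models}

Let $p\ge3$, $\Theta\succ0$, $\Sigma=\Theta^{-1}$ and $\pi=\mathcal N(0,\Sigma)$. The neighborhood of node $i$ is $S_i=\{j\ne i:\Theta_{ij}\ne0\}$. The conditional variances and partial correlations are
\[
\sigma_i^2=1/\Theta_{ii},\qquad \varrho_{ij}=-\sigma_i\sigma_j\Theta_{ij}\quad(i\ne j).
\]
For $d\ge1$ and $\kappa\in(0,1]$, the class $\mathcal M(p,d,\kappa)$ consists of the matrices with $|S_i|\le d$ for all $i$ and $|\varrho_{ij}|\ge\kappa$ on every edge. The ratio $\nu=\max_j\Sigma_{jj}/\sigma_j^2$ is unbounded over this class.

We write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$, and $E_i$ for conditional expectation under $\pi$ given all coordinates except the $i$th.

\subsection{Markov Chains with a Local Gap}

Let $P$ be a Markov kernel on $\R^p$ that preserves $\pi$, acting on functions by $Pf(x)=\int f(y)P(x,dy)$. Except in Section~\ref{sec:start}, the chain $X^{(0)},X^{(1)},\dots$ starts from $X^{(0)}\sim\pi$. Two parameters describe all that we use about $P$.

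\begin{definition}[Local gap]\label{def:gap}
The kernel $P$ has local gap $\gamma\in(0,1]$ if, for every $i\in[p]$ and $f\in L^2(\pi)$,
\begin{equation}\label{eq:gap}
\|f\|_\pi^2-\|Pf\|_\pi^2\ \ge\ \gamma\,\|f-E_if\|_\pi^2 .
\end{equation}
\end{definition}

The usual spectral gap of $P^*P$ has the full variance of $f$ on the right. It therefore implies a local gap, and independent sampling has $\gamma=1$. A local gap also survives the addition of arbitrary moves. If $Q$ is any kernel preserving $\pi$, then $QP$ has local gap $\gamma$ because $Q$ is a contraction, and $\alpha P+(1-\alpha)Q$ has local gap $\alpha\gamma$ by convexity.

\begin{definition}[Mobility]\label{def:mob}
Let $q\ge2$. A chain with local gap $\gamma$ has $q$-mobility $\Lambda\ge1$ if, for all $j\in[p]$ and $s\ge1$,
\[
\bigl(\E|X_j^{(s)}-X_j^{(0)}|^q\bigr)^{1/q}\le\Lambda\,\sigma_j\sqrt{1+\gamma s}.
\]
\end{definition}

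Every chain has $q$-mobility $2\sqrt{q\nu}$, so this definition excludes nothing. The next proposition shows that for local samplers neither parameter depends on $\nu$. It is proved in Appendix~\ref{app:samplers}.

\begin{proposition}[Local samplers]\label{prop:samplers}
Let $\Theta\in\mathcal M(p,d,\kappa)$, $q\ge2$ and $a\in(0,1]$.
\begin{enumerate}
\item[(a)] \emph{Coordinatewise samplers.} Each node has a rate-one Poisson clock. When the clock of $i$ rings, $x_i$ is moved by a $\pi$-reversible kernel $K_i$ that fixes the other coordinates and satisfies $I-K_i\succeq a(I-E_i)$. The state is recorded at integer times. Then one can take $\gamma=a/2$ and $\Lambda=Cq^2/\sqrt a$.
\item[(b)] \emph{Langevin diffusions.} The process $dX=-G\Theta X\,dt+\sqrt{2G}\,dW$ is recorded at integer times, where $G\succeq a\operatorname{Diag}(\sigma_1^2,\dots,\sigma_p^2)$ and $G_{jj}\le\sigma_j^2$. Then one can take $\gamma=a/2$ and $\Lambda=2\sqrt{q/a}$.
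\item[(c)] \emph{Random-scan Glauber dynamics}, recorded after every update. One can take $\gamma=1/p$ and $\Lambda=Cq^2$.
\item[(d)] \emph{Systematic-scan Gibbs sampling}, in any fixed order, recorded after every sweep. One can take $\gamma=1/(4d)$ and $\Lambda=4\sqrt{dq}$.
\end{enumerate}
Part (a) includes Metropolis-within-Gibbs with centered Gaussian proposals of standard deviation in $[\sigma_i/b,\,b\sigma_i]$, with $a$ depending only on $b\ge1$.
\end{proposition}

The hypothesis in (a) says that each one-dimensional update has spectral gap at least $a$. The update may depend on the other coordinates in any way.

\subsection{Structure Learning Problem}

We observe $X^{(1)},\dots,X^{(n)}$ and must output the edge set of $\Theta$ with probability at least $1-\delta$. Both $\Theta\in\mathcal M(p,d,\kappa)$ and $P$ are unknown. From now on, $P$ has local gap $\gamma$ and $q$-mobility $\Lambda$, and
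\begin{equation}\label{eq:params}
q=\log\frac{8p}{\delta},\qquad m=\gamma n,\qquad \ell=\log\frac{np\Lambda}{\delta}.
\end{equation}
The number $m$ will act as the effective sample size, and $q\le C\ell$. Over the whole record, coordinate $j$ moves by at most about $\Lambda\sigma_j\sqrt m$. When $\nu\gg\Lambda^2m$, some coordinate therefore explores a negligible part of its stationary range.

Our estimators of $\varrho_{ij}$ are unchanged when the coordinates are rescaled, as are $\gamma$ and $\Lambda$. \emph{In the analysis we therefore take $\Theta_{ii}=1$ for all $i$.} Then $|\Theta_{ij}|\le1$, and the \emph{residual} $r_i(x)=(\Theta x)_i$ is, under $\pi$, a standard Gaussian independent of $x_{-i}$.

\section{A Meta Algorithm: \core}\label{sec:meta}

The Corrected Residuals (\core) template takes one fitted regression per node and converts the fits into estimates of the partial correlations.

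\textbf{Phase 1:} For each node $i$, compute a vector $v^{(i)}\in\R^p$ with $v^{(i)}_i=1$. Let $\widehat r_i=v^{(i)\top}X$ be the fitted residual, and let $\widehat\sigma_i=\nn{\widehat r_i}$. The two algorithms differ only in the choice of $v^{(i)}$.

\textbf{Phase 2:} For $i\ne j$, compute the statistic of~\cite{Liu13},
\begin{equation}\label{eq:stat}
\widehat\varrho_{ij}=\frac{\ip{\widehat r_i}{\widehat r_j}-\widehat\sigma_i^2v^{(j)}_i-\widehat\sigma_j^2v^{(i)}_j}{\widehat\sigma_i\widehat\sigma_j},
\end{equation}
with the value $0$ if the denominator vanishes. Output the pairs with $|\widehat\varrho_{ij}|\ge\kappa/2$.

Let $u^{(i)}=v^{(i)}-\Theta_{\cdot i}$ be the coefficient error, so that $u^{(i)}_i=0$. Let $h_i=u^{(i)\top}X=\widehat r_i-r_i$ be the prediction error. The template needs one property of these errors.

\begin{definition}[Accuracy property]\label{def:acc}
The fits are $\zeta$-accurate if, for all $i,j\in[p]$ including $i=j$,
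\[
|\ip{r_i}{r_j}-\Theta_{ij}|\le\zeta,\qquad \nn{h_i}^2\le\zeta,\qquad |\ip{r_j}{h_i}-u^{(i)}_j|\le\zeta .
\]
\end{definition}

\begin{proposition}[Deterministic recovery from accuracy]\label{prop:meta}
If the fits are $\zeta$-accurate with $\zeta\le1/8$, then $\max_{i\ne j}|\widehat\varrho_{ij}-\varrho_{ij}|\le48\zeta$. In particular, \core{} returns the true edge set if $\zeta<\kappa/96$.
\end{proposition}

The proof is in Appendix~\ref{app:meta}. The prediction error enters only through its square, which is essential for \wl{}.

\section{An Empirical Stein Identity}\label{sec:stein}

Gaussian integration by parts, or Stein's identity, gives $\E_\pi[r_if]=u_i$ for every affine function $f(x)=c+u^\top x$. In this section we show that time averages obey the same identity long before the chain mixes. The proofs are in Appendix~\ref{app:stein}.

\subsection{An Exponential Inequality under a Local Gap}

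The only use of the local gap is the following bound.

\begin{lemma}\label{lem:exp}
Fix $i$, and let $g_1,\dots,g_n:\R^p\to(-\infty,1)$ satisfy $E_i[1/(1-g_t)]\le1$. Then, for all Borel sets $A$ and $A'$,
\begin{equation}\label{eq:exp}
\E\Bigl[\one_A(X^{(0)})\exp\Bigl\{\frac\gamma2\sum_{t=1}^ng_t(X^{(t)})\Bigr\}\one_{A'}(X^{(n)})\Bigr]\le\sqrt{\pi(A)\pi(A')}.
\end{equation}
The hypothesis holds for
\begin{enumerate}
\item[(a)] $g=y-y^2$, if the law of $y$ given $x_{-i}$ is symmetric under $\pi$;
\item[(b)] $g=y-2E_i[y^2]$, if $E_iy=0$ and $|y|\le1/2$.
\end{enumerate}
\end{lemma}

Part (b) yields the first requirement of Definition~\ref{def:acc}.

\begin{lemma}\label{lem:resid}
Let $R^2=2\log(16np/\delta)$ and suppose $m\ge C\ell^2$. With probability at least $1-\delta/4$, for all $i,j\in[p]$ and $t\in[n]$,
\[
|r_i(X^{(t)})|\le R,\qquad \tfrac12\le\nn{r_i}\le2,\qquad
|\ip{r_i}{r_j}-\Theta_{ij}|\le\epsilon_0:=C\Bigl(\sqrt{\frac qm}+\frac{\ell^2}m\Bigr).
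\]
\end{lemma}

\subsection{Uniformity over Sparse Functions}

Split $[n]$ into $B\le n$ consecutive blocks whose lengths differ by at most one. A sequence is \emph{block-constant} if it is constant on each block. The polynomial-time algorithm requires the identity for functions whose intercept changes from block to block.

\begin{proposition}[Empirical Stein identity]\label{prop:stein}
There is a universal constant $C_0\ge 2$ with the following property. Let $k\ge B$ be an integer, and suppose $\eta_k:=C_0\ell\sqrt{k/m}\le1$. With probability at least $1-\delta/2$, the conclusions of Lemma~\ref{lem:resid} hold and
\begin{equation}\label{eq:stein}
|\ip{r_i}{f}-u_i|\le\eta_k\nn f\qquad\text{for }f=c+u^\top X,
\end{equation}
simultaneously for all $i\in[p]$, all $k$-sparse $u\in\R^p$ and all block-constant $c\in\R^n$.
\end{proposition}

The idea is to write $f=u_ir_i+\phi$, where $\phi$ does not depend on $x_i$. The product $r_i\phi$ is conditionally symmetric, so Lemma~\ref{lem:exp}(a) applies to it. The difficulty lies in the union bound over $f$. The relevant intercepts are close to $-u^\top X^{(0)}$, whose range is of order $\sqrt\nu$, so a direct net would bring in the condition number. We instead sum~\eqref{eq:exp} over the possible locations of $u^\top X^{(0)}$. Since the chain ends near where it starts, both endpoint sets are small, and the sum is bounded independently of $\nu$.

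\section{\bs}\label{sec:bs}

Best-Subset \core{} (\bs) takes $v^{(i)}$ to minimize $v^\top\widehat\Sigma v$ among vectors with $v_i=1$ and at most $d$ other nonzero entries. It uses no information about the chain, not even $\gamma$.

\subsection{Finite-Sample Guarantee for \bs}

The error $u^{(i)}$ is $2d$-sparse, so Proposition~\ref{prop:stein} applies to it with a single block. This gives the following result, proved in Appendix~\ref{app:bs}.

\begin{theorem}[Finite-sample guarantee for \bs]\label{thm:bs}
Let $\Theta\in\mathcal M(p,d,\kappa)$, and let the data come from any stationary Markov chain for $\pi$ with local gap $\gamma$ and $q$-mobility $\Lambda$. If $m\ge Cd\ell^2$, then with probability at least $1-\delta$,
\[
\max_{i\ne j}|\widehat\varrho_{ij}-\varrho_{ij}|\le C\sqrt{\frac{\log(p/\delta)}{m}}+C\frac{d\ell^2}{m}.
\]
In particular, \bs{} recovers the graph with probability at least $1-\delta$ if
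\begin{equation}\label{eq:bs}
n\ge\frac C\gamma\Bigl(\frac{\log(p/\delta)}{\kappa^2}+\frac{d\ell^2}{\kappa}\Bigr).
\end{equation}
\end{theorem}

\begin{remark}[Dependence on conditioning]
The mobility enters only through $\ell$. For an arbitrary chain we may take $\Lambda=2\sqrt{q\nu}$, and the horizon then depends polylogarithmically on $\nu$, in its second term only. For the samplers of Proposition~\ref{prop:samplers} it does not depend on $\nu$.
\end{remark}

\subsection{A Matching Lower Bound}

The standard argument for independent samples~\cite{WWR10} shows that~\eqref{eq:bs} is optimal up to a constant, for fixed $\delta$, whenever its first term dominates.

\begin{proposition}\label{prop:lower}
Let $\kappa\le1/2$ and $\gamma\in(0,1]$. For every estimator there are a model in $\mathcal M(p,1,\kappa)$ and a stationary chain with local gap $\gamma$ and $q$-mobility $3\sqrt q$ on which it errs with probability at least $1-\{(1+\gamma n)\kappa^2+\log2\}/\log\binom p2$.
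\end{proposition}

\section{\wl}\label{sec:wl}

Weighted-Lasso \core{} (\wl) replaces the exhaustive search by a convex program.

\subsection{Block Weights and the Regression}

Let $\widetilde X_j$ be the sequence $X_j$ with its mean on each of the $B$ blocks subtracted, and put
\[
w_j=\nn{\widetilde X_j},\qquad \|u\|_w=\sum_jw_j|u_j|.
\]
The weight $w_j$ records how far coordinate $j$ moves within a block. \wl{} takes
\begin{equation}\label{eq:lasso}
v^{(i)}\in\operatorname*{arg\,min}_{v:\,v_i=1}\Bigl\{(v^\top\widehat\Sigma v)^{1/2}+\lambda\sum_{j\ne i}w_j|v_j|\Bigr\},\qquad \lambda=\frac{12C_0\ell}{\sqrt m}.
\end{equation}
This is a second-order cone program. The algorithm forms $\widehat\Sigma$ and the weights in $O(np^2)$ operations and solves $p$ such programs, so its running time is a polynomial in $n$ and $p$ whose degree does not depend on $d$.

\subsection{From Sparse to Dense Vectors}

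The Lasso error need not be sparse, so we extend the Stein identity to all vectors.

\begin{lemma}\label{lem:dense}
On the event of Proposition~\ref{prop:stein}, all weights are positive and, for all $i\in[p]$ and $u\in\R^p$,
\begin{equation}\label{eq:dense}
|\ip{r_i}{u^\top X}-u_i|\le\eta_k\Bigl(\nn{u^\top X}+\frac{\|u\|_w}{\sqrt k}\Bigr).
\end{equation}
\end{lemma}

We prove this by replacing $u$ with a random $k$-sparse vector that has mean $u$. Ordinarily, the sampling error would be governed by the full magnitudes $\nn{X_j}$, which can be of order $\sqrt\nu$. Here the block-constant intercept absorbs the block means of that error exactly, and only the movements within blocks remain. The number of blocks sets a tradeoff: more blocks make the weights smaller, but add intercepts to the union bound.

\subsection{Finite-Sample Guarantee for \wl}

Balancing these two effects gives our main algorithmic result. Its proof is in Appendix~\ref{app:wl}.

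\begin{theorem}[Finite-sample guarantee for \wl]\label{thm:wl}
Let $\Theta\in\mathcal M(p,d,\kappa)$, and let the data come from any stationary Markov chain for $\pi$ with local gap $\gamma$ and $q$-mobility $\Lambda$. Run \wl{} with $B$ blocks, and suppose
\[
\Delta:=\ell^2\Bigl(\frac Bm+\frac{d^2\Lambda^2}{B}\Bigr)\le c .
\]
Then $\max_{i\ne j}|\widehat\varrho_{ij}-\varrho_{ij}|\le C\Delta$ with probability at least $1-\delta$. In particular, with $B=\lceil d\Lambda\sqrt m\rceil$, \wl{} recovers the graph with probability at least $1-\delta$ if
\begin{equation}\label{eq:wl}
n\ge\frac{C\,d^2\Lambda^2\ell^4}{\gamma\,\kappa^2}.
\end{equation}
\end{theorem}

Substituting the parameters of Proposition~\ref{prop:samplers} into~\eqref{eq:wl} gives explicit horizons. Here $\widetilde O$ hides powers of $\log(p/(a\kappa\delta))$.

\begin{corollary}[Polynomial-time recovery from local samplers]\label{cor:samplers}
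Uniformly over $\mathcal M(p,d,\kappa)$, \wl{} recovers the graph with probability at least $1-\delta$ from a stationary record of
\begin{itemize}
\item $\widetilde O(d^2/(a^2\kappa^2))$ unit-time observations of any coordinatewise sampler or Langevin diffusion as in Proposition~\ref{prop:samplers};
\item $\widetilde O(pd^2/\kappa^2)$ updates of random-scan Glauber dynamics;
\item $\widetilde O(d^4/\kappa^2)$ sweeps of a systematic-scan Gibbs sampler.
\end{itemize}
The algorithm is told only bounds on $\gamma$ and $\Lambda$, and not which sampler produced the data.
\end{corollary}

\begin{remark}[Unknown $d$ and $\kappa$]
The estimates $\widehat\varrho_{ij}$ do not use $\kappa$. With $B=\lceil\sqrt m\rceil$ they do not use $d$ either, and then $\Delta\le3d^2\Lambda^2\ell^2/\sqrt m$.
\end{remark}

\section{Non-Stationary Starts}\label{sec:start}

A law $\mu$ is \emph{$M$-warm} if $d\mu/d\pi\le M$. Starting the chain from $\mu$ multiplies the probability of any event by at most $M$, which gives the following.

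\begin{corollary}[Warm starts]\label{cor:warm}
Theorems~\ref{thm:bs} and~\ref{thm:wl} hold for an $M$-warm start, with success probability $1-\delta$, if $\delta$ is replaced by $\delta/M$ in~\eqref{eq:params} and in the bounds.
\end{corollary}

For the samplers of Proposition~\ref{prop:samplers}, the horizons grow by a factor polynomial in $\log M$. A polynomial dependence is necessary, even if the learner knows the sampler.

\begin{proposition}[The start matters]\label{prop:start}
Let $\kappa\le1/4$ and $M\ge e^{11}$. There are two models in $\mathcal M(p,1,\kappa)$ with unit diagonal and different graphs, and a law $\mu$ that is $M$-warm for both, with the following property. If Metropolis-within-Gibbs with rate-one clocks and standard Gaussian proposals is run from $\mu$ for time $n\le\sqrt{\log M}/40$, then every estimator errs with probability at least $1/4$ on one of the two models.
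\end{proposition}

Far from equilibrium, the Metropolis rule accepts the proposals that point inward and rejects nearly all others, which reveals almost nothing about $\Theta$. Appendix~\ref{app:start} gives the details.

\section{Discussion}\label{sec:discussion}

For a GGM observed in equilibrium, the length of record needed to learn the graph is governed by the relaxation of single coordinates. Neither the relaxation time of the whole system nor the form of the updates matters. Our bound for polynomial-time learning involves one further quantity, the size of the moves. For independent samples $\Lambda^2$ is at least of order $\nu$, so Theorem~\ref{thm:wl} does not give a condition-number-free algorithm in that setting. Its gain comes from the dependence between successive states.

Two questions remain. First, \wl{} multiplies $\kappa^{-2}$ by $d^2\Lambda^2$ and logarithms, whereas \bs{} does not. We do not know how much of this gap is necessary for polynomial-time algorithms. Second, natural cold starts have $\log M$ of order at least $p$, and Corollary~\ref{cor:warm} then gives a horizon polynomial in $p$. Proposition~\ref{prop:start} uses a start with very large residuals. It leaves open whether a polylogarithmic horizon suffices for all coordinatewise samplers started at the mode.

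\appendix
\section*{Appendices}

Throughout the appendices $\Theta_{ii}=1$, so that $\varrho_{ij}=-\Theta_{ij}$. To see that this loses nothing, multiply each coordinate $X_j$ by $s_j>0$. In both algorithms, $w_j$, $v^{(i)}_j$ and $\widehat r_i$ are then multiplied by $s_j$, $s_i/s_j$ and $s_i$. The numerator and denominator of~\eqref{eq:stat} are both multiplied by $s_is_j$.

\section{Proof of Proposition~\ref{prop:meta}}\label{app:meta}

\begin{proof}
Expand $\widehat r_i=r_i+h_i$ and apply Definition~\ref{def:acc} to each of the four terms. For all $i,j$ this gives
\[
\bigl|\ip{\widehat r_i}{\widehat r_j}-\Theta_{ij}-u^{(j)}_i-u^{(i)}_j\bigr|\le4\zeta .
\]
For $i=j$ it reads $|\widehat\sigma_i^2-1|\le4\zeta$, because $u^{(i)}_i=0$. For $i\ne j$, since $v^{(i)}_j=\Theta_{ij}+u^{(i)}_j$, it reads
\[
\bigl|\ip{\widehat r_i}{\widehat r_j}-v^{(j)}_i-v^{(i)}_j-\varrho_{ij}\bigr|\le4\zeta .
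\]
Moreover, $|u^{(i)}_j|\le\nn{r_j}\nn{h_i}+\zeta\le\sqrt{(1+\zeta)\zeta}+\zeta\le1$, so $|v^{(i)}_j|\le2$. The numerator of~\eqref{eq:stat} is therefore within $4\zeta+2\cdot8\zeta=20\zeta$ of $\varrho_{ij}$. The denominator lies in $[1-4\zeta,1+4\zeta]$. Since $|\varrho_{ij}|\le1$, the error is at most $24\zeta/(1-4\zeta)\le48\zeta$. An error below $\kappa/2$ separates edges from non-edges.
\end{proof}

\section{Proofs for the Empirical Stein Identity}\label{app:stein}

We prove the exponential inequality first, then apply it to the residuals, and finally make it uniform over sparse functions.

\paragraph{Proof of Lemma~\ref{lem:exp}}
\begin{proof}
Let $g$ satisfy the hypothesis and let $f\in L^2(\pi)$. By the conditional Cauchy--Schwarz inequality,
\[
(E_if)^2\le E_i[(1-g)f^2]\,E_i[1/(1-g)]\le E_i[(1-g)f^2].
\]
Since $\|f-E_if\|_\pi^2=\|f\|_\pi^2-\|E_if\|_\pi^2$, the local gap gives
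\[
\|Pf\|_\pi^2\le(1-\gamma)\|f\|_\pi^2+\gamma\|E_if\|_\pi^2\le\int(1-\gamma g)f^2\,d\pi\le\int e^{-\gamma g}f^2\,d\pi .
\]
Take $f=e^{\gamma g_t/2}\varphi$ with $\varphi\in L^2(\pi)$, which is allowed because $g_t<1$. It follows that $T_t\varphi:=P(e^{\gamma g_t/2}\varphi)$ defines a contraction of $L^2(\pi)$. By the Markov property, the left side of~\eqref{eq:exp} equals $\int\one_A\,(T_1\cdots T_n\one_{A'})\,d\pi$, which is at most $\|\one_A\|_\pi\|\one_{A'}\|_\pi$.

In case (a) we have $g\le1/4$, and averaging over the sign of $y$ gives
\[
E_i\frac1{1+y^2-y}=E_i\frac{1+y^2}{1+y^2+y^4}\le1 .
\]
In case (b) we have $g\le1/2$. Put $b=1+2E_i[y^2]\ge1$. Since $1/(1-z)\le1+z+2z^2$ for $z\le1/2$,
\[
E_i\frac1{b-y}\le\frac1b\Bigl(1+\frac{2E_i[y^2]}{b^2}\Bigr)\le1 .\qedhere
\]
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:resid}}
\begin{proof}
By stationarity, all $np$ residuals lie in $[-R,R]$ except with probability $2np\,e^{-R^2/2}=\delta/8$. Note that $R^2\le C\ell$.

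Let $[z]_b$ denote $z$ clipped to $[-b,b]$. Fix $i$ and put $\psi=[r_i]_R$. Then
\[
0\le1-\E_\pi\psi^2=\int_{R^2}^\infty\pi(r_i^2>s)\,ds\le4e^{-R^2/2}\le\frac1n\le\frac1m .
\]
For $j\ne i$, the function $\phi=r_j-\Theta_{ij}r_i$ does not depend on $x_i$. Let $\tau=\min\{\sqrt{q/m},1/(4R^2)\}$, and consider
\[
y=\pm\tau(\psi^2-\E_\pi\psi^2)\qquad\text{and}\qquad y=\pm\tau\psi\,[\phi]_{2R}.
\]
Each satisfies $E_iy=0$ and $|y|\le1/2$. The conditional second moments are at most $3\tau^2$ and $\tau^2\phi^2$, respectively. By Lemma~\ref{lem:exp}(b) with $A=A'=\R^p$ and Markov's inequality, the time average of $y-2E_i[y^2]$ exceeds $6q/m$ with probability at most $e^{-3q}$. There are $2p^2$ choices of $y$ in all, and $2p^2e^{-3q}\le\delta/8$.

Outside these exceptional events no clipping occurs along the trajectory, so
\[
\bigl|\nn{r_i}^2-1\bigr|\le\frac1m+6\tau+\frac{6q}{\tau m},\qquad
|\ip{r_i}{\phi}|\le2\tau\nn\phi^2+\frac{6q}{\tau m}.
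\]
Here $\tau\le\sqrt{q/m}$ and $q/(\tau m)\le\sqrt{q/m}+4R^2q/m$. For $m\ge C\ell^2$, the first bound gives $\nn{r_i}\in[1/2,2]$ for all $i$, and hence $\nn\phi\le4$. The identity $\ip{r_i}{r_j}=\Theta_{ij}\nn{r_i}^2+\ip{r_i}\phi$ completes the proof.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:stein}}
\begin{proof}
For $C_0$ large enough, $\eta_k\le1$ implies the hypothesis of Lemma~\ref{lem:resid}. The constants $C$ below do not depend on $C_0$. Write $b(t)$ for the block containing $t$.

\emph{Step 1: a crude bound on the displacement.}
The mobility bound with $s=1$ gives $\E\sum_{t=1}^n\|X^{(t)}-X^{(t-1)}\|_1\le2np\Lambda$. Let $H=\lceil16np\Lambda/\delta\rceil$, so that $\log H\le C\ell$. By Markov's inequality, the event
\[
\mathcal H=\Bigl\{\max_{t\le n}\|X^{(t)}-X^{(0)}\|_1\le H\Bigr\}
\]
has probability at least $1-\delta/8$.

\emph{Step 2: a net, with the starting location summed out.}
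Let $\mathbb G=H^{-2}\mathbb Z$. Let $\mathcal N$ be the set of pairs $(a,v)$ with $a\in(\mathbb G\cap[-2H,2H])^B$ and with $v\in(\mathbb G\cap[-1,1])^p$ a $k$-sparse vector. Since $B\le k$, we have $\log|\mathcal N|\le Ck\ell$.

Fix $i$, a pair $(a,v)\in\mathcal N$ and a sign, and put $\tau=\sqrt{k/m}$. For each $z\in\mathbb G$ define the deterministic functions
\[
F^z_t(x)=a_{b(t)}+v^\top x-z,\qquad \phi^z_t=F^z_t-v_ir_i,\qquad y^z_t=\pm\tau\,r_i\phi^z_t .
\]
The function $\phi_t^z$ does not depend on $x_i$, so $y_t^z$ is symmetric given $x_{-i}$. Define also
\[
A_z=\{x:z\le v^\top x<z+H^{-2}\},\qquad A'_z=\{x:|v^\top x-z|\le H+1\}.
\]
The sets $A_z$ partition $\R^p$, and each point lies in at most $4H^3$ of the sets $A'_z$. Let $Z$ be the index with $X^{(0)}\in A_Z$. On $\mathcal H$ we have $X^{(n)}\in A'_Z$. Summing Lemma~\ref{lem:exp}(a) over $z$ and using the Cauchy--Schwarz inequality,
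\[
\E\Bigl[\one_{\mathcal H}\exp\Bigl\{\frac\gamma2\sum_{t=1}^n\bigl(y^Z_t-(y^Z_t)^2\bigr)(X^{(t)})\Bigr\}\Bigr]
\le\sum_{z\in\mathbb G}\sqrt{\pi(A_z)\pi(A'_z)}\le2H^{3/2}.
\]
Apply Markov's inequality at the level $\log(32pH^{3/2}|\mathcal N|/\delta)\le Ck\ell$, and take a union bound over $i$, the net and the sign. This discards an event of probability at most $\delta/8$. We work on what remains of $\mathcal H$, intersected with the event of Lemma~\ref{lem:resid}. This intersection has probability at least $1-\delta/2$. On it, every sequence $\phi=(\phi^Z_t(X^{(t)}))_{t\le n}$ obtained in this way satisfies
\begin{equation}\label{eq:net}
|\ip{r_i}\phi|\le\tau R^2\nn\phi^2+\frac{Ck\ell}{\tau m}\le C\ell\sqrt{\frac km}\,\bigl(1+\nn\phi^2\bigr).
\end{equation}

\emph{Step 3: approximation.}
Let $f=c+u^\top X$ be as in the statement. The claim is trivial if $f$ and $u$ both vanish, so by homogeneity we may assume $\max\{\nn f,\|u\|_\infty\}=1$. Write
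\[
f_t=\widetilde a_{b(t)}+u^\top(X^{(t)}-X^{(0)}).
\]
Since $|f_t|\le\sqrt n$, each entry of $\widetilde a$ has absolute value at most $\sqrt n+H\le2H$. Rounding the entries of $(\widetilde a,u)$ toward zero gives a pair $(a,v)\in\mathcal N$. The sequence $F=(F^Z_t(X^{(t)}))_{t\le n}$ then satisfies $|F_t-f_t|\le(H+2)/H^2\le1/n$. In particular $\nn\phi\le\nn F+\nn{r_i}\le4$. Now
\[
\ip{r_i}f-u_i=\ip{r_i}{f-F}+\ip{r_i}\phi+v_i\bigl(\nn{r_i}^2-1\bigr)+(v_i-u_i).
\]
By~\eqref{eq:net} and Lemma~\ref{lem:resid}, the absolute value of the right side is at most $3/n+\epsilon_0+C\ell\sqrt{k/m}$. This is at most $C\ell\sqrt{k/m}$, and so at most $\eta_k/4$ for $C_0$ large enough.

\emph{Step 4: removing the normalization.}
The last bound holds for every $i$, so $\|u\|_\infty\le2\nn f+1/4$. Since one of $\|u\|_\infty$ and $\nn f$ equals $1$, it follows that $\nn f\ge1/4$. Hence $\eta_k/4\le\eta_k\nn f$, which proves~\eqref{eq:stein}.
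\end{proof}

\section{Proofs for \bs}\label{app:bs}

\paragraph{Proof of Theorem~\ref{thm:bs}}
\begin{proof}
Apply Proposition~\ref{prop:stein} with $B=1$ and $k=2d$, and write $\eta=\eta_{2d}$. The hypothesis $m\ge Cd\ell^2$ ensures $\eta\le1$. The vector $\Theta_{\cdot i}$ is feasible in the regression for node $i$, so $\nn{r_i+h_i}^2\le\nn{r_i}^2$. The error $u^{(i)}$ is $2d$-sparse and $u^{(i)}_i=0$. Therefore~\eqref{eq:stein} gives
\[
\nn{h_i}^2\le-2\ip{r_i}{h_i}\le2\eta\nn{h_i},
\]
so $\nn{h_i}\le2\eta$. A second use of~\eqref{eq:stein} gives $|\ip{r_j}{h_i}-u^{(i)}_j|\le2\eta^2$ for all $j$. The fits are thus $\zeta$-accurate with
\[
\zeta=\epsilon_0+4\eta^2\le C\sqrt{\frac{\log(p/\delta)}m}+C\frac{d\ell^2}m .
\]
This is at most $1/8$ when $m\ge Cd\ell^2$, and less than $\kappa/96$ under~\eqref{eq:bs}. Proposition~\ref{prop:meta} gives both claims.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:lower}}
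\begin{proof}
Consider the $\binom p2$ models $\Theta=I-\kappa(e_ie_j^\top+e_je_i^\top)$. For each, let the chain draw a fresh sample from $\pi$ with probability $\gamma$ and stay where it is otherwise. This is a mixture of independent sampling and the identity, so it has local gap $\gamma$. Since $\nu\le4/3$, it has $q$-mobility $3\sqrt q$. Each model satisfies
\[
\operatorname{KL}\bigl(\pi\,\|\,\mathcal N(0,I)\bigr)=\frac{\kappa^2}{1-\kappa^2}+\frac12\log(1-\kappa^2)\le\kappa^2 .
\]
The refresh times do not depend on the model. Given these times, the record is a function of independent samples, whose expected number is at most $1+\gamma n$. The mutual information between a uniformly chosen model and the record is therefore at most $(1+\gamma n)\kappa^2$. Fano's inequality gives the result.
\end{proof}

\section{Proofs for \wl}\label{app:wl}

\paragraph{Proof of Lemma~\ref{lem:dense}}
\begin{proof}
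Applying~\eqref{eq:stein} with $i=j$ and $f=\widetilde X_j$ gives $|\ip{r_j}{\widetilde X_j}-1|\le\eta_kw_j$, which rules out $w_j=0$.

Fix the data and a vector $u\ne0$. Draw $J_1,\dots,J_k$ independently with $\Pb(J=j)=w_j|u_j|/\|u\|_w$, and write $\E_J$ for expectation over these draws. Set
\[
U=\frac{\|u\|_w}k\sum_{l=1}^k\frac{\operatorname{sign}(u_{J_l})}{w_{J_l}}\,e_{J_l},\qquad f=u^\top X+(U-u)^\top\widetilde X .
\]
Then $\E_JU=u$ and $\E_Jf=u^\top X$. The sequence $U^\top\widetilde X$ is an average of $k$ independent sequences, each of norm $\|u\|_w$. Hence
\[
\E_J\nn f^2\le\nn{u^\top X}^2+\|u\|_w^2/k .
\]
The vector $U$ is $k$-sparse, and $f-U^\top X=(u-U)^\top(X-\widetilde X)$ is block-constant. Thus~\eqref{eq:stein} applies to every realization of $f$, and
\[
|\ip{r_i}{u^\top X}-u_i|=\bigl|\E_J[\ip{r_i}f-U_i]\bigr|\le\eta_k\bigl(\E_J\nn f^2\bigr)^{1/2}.
\]
This implies~\eqref{eq:dense}.
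\end{proof}

\paragraph{Proof of Theorem~\ref{thm:wl}}
\begin{proof}
The hypothesis $\Delta\le c$ implies $B\le m\le n$.

\emph{Step 1: the weights.}
Let $t'$ be the first index in the block containing $t$, so that $t-t'\le n/B$. The mean minimizes the sum of squared deviations on each block, so
\[
w_j^2\le\frac1n\sum_{t=1}^n\bigl(X_j^{(t)}-X_j^{(t')}\bigr)^2 .
\]
Minkowski's inequality in $L^{q/2}$, stationarity and the mobility bound give $(\E w_j^q)^{1/q}\le\Lambda\sqrt{2m/B}$. By Markov's inequality, except with probability $pe^{-q}=\delta/8$,
\[
w_j^2\le2e^2\Lambda^2m/B\le15\Lambda^2m/B\qquad\text{for all }j .
\]
Take $k=\lceil\max\{B,15d^2\Lambda^2m/B\}\rceil$ and $\eta=\eta_k$. Then
\begin{equation}\label{eq:k}
\sum_{j\in S_i}w_j\le\sqrt k,\qquad \lambda=\frac{12\eta}{\sqrt k},\qquad \eta^2\le C\Delta .
\end{equation}
Choose $c$ small enough that $\eta\le1/144$. From now on we also work on the event of Proposition~\ref{prop:stein}. The total failure probability is less than $\delta$.

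\emph{Step 2: the basic inequality.}
Fix $i$, and write $u=u^{(i)}$, $h=h_i$ and $N=\|u\|_w/\sqrt k$. Lemma~\ref{lem:dense}, applied at every coordinate, gives
\begin{equation}\label{eq:sup}
\|u\|_\infty\le2\nn h+\eta(\nn h+N)\le3\nn h+N/4 .
\end{equation}
Compare the objective in~\eqref{eq:lasso} at $v^{(i)}$ and at $\Theta_{\cdot i}$. By the triangle inequality,~\eqref{eq:k} and~\eqref{eq:sup},
\begin{equation}\label{eq:basic}
\begin{aligned}
\nn{r_i+h}-\nn{r_i}&\le\lambda\Bigl(2\sum_{j\in S_i}w_j|u_j|-\|u\|_w\Bigr)\\
&\le12\eta\,(2\|u\|_\infty-N)\le72\eta\nn h-6\eta N .
\end{aligned}
\end{equation}

\emph{Step 3: the prediction error.}
The left side of~\eqref{eq:basic} is at least $\nn h-4$, and the right side is at most $\nn h/2$. Hence $\nn h\le8$, and $\nn{r_i+h}+\nn{r_i}$ lies in $[1/2,12]$. Multiplying~\eqref{eq:basic} by this quantity gives
\[
\nn h^2+2\ip{r_i}h\le864\eta\nn h-3\eta N .
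\]
Since $u_i=0$, Lemma~\ref{lem:dense} also gives $|\ip{r_i}h|\le\eta(\nn h+N)$. Therefore
\[
\nn h^2+\eta N\le866\eta\nn h .
\]
It follows that $\nn h\le866\eta$ and $N\le866\nn h\le C\eta$.

\emph{Step 4: accuracy.}
By Lemma~\ref{lem:dense} once more, $|\ip{r_j}h-u_j|\le\eta(\nn h+N)\le C\eta^2$ for all $j$. The inequality of arithmetic and geometric means gives $\Delta\ge2\ell^2/\sqrt m$, so $\epsilon_0\le C\Delta$. The fits are therefore $C\Delta$-accurate, and Proposition~\ref{prop:meta} gives the error bound when $c$ is small enough. For $B=\lceil d\Lambda\sqrt m\rceil$ we have $\Delta\le3d\Lambda\ell^2/\sqrt m$, so~\eqref{eq:wl} makes the error smaller than $\kappa/2$.
\end{proof}

Exact minimization in~\eqref{eq:lasso} is not needed. By~\eqref{eq:k}, the objective at $\Theta_{\cdot i}$ is at most $3$. A relative optimization error of $1/m$ thus adds at most $3/m\le\eta^2$ to the right side of~\eqref{eq:basic}, which changes only the constants.

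\section{Proof of Proposition~\ref{prop:samplers}}\label{app:samplers}

We first record two general facts. The first converts a bound on a generator into a local gap.

\begin{lemma}\label{lem:semigroup}
Let $\mathcal L$ be a nonnegative self-adjoint operator on $L^2(\pi)$ with $\mathcal L\succeq a(I-E_i)$ as quadratic forms for every $i$, where $a\in(0,1]$. Then $P=e^{-\mathcal L}$ satisfies~\eqref{eq:gap} with $\gamma=a/2$.
\end{lemma}
\begin{proof}
We have $e^{-2z}\le(1+2z)^{-1}$ for $z\ge0$, and inversion reverses the order of positive operators. Since $I-E_i$ is an orthogonal projection,
\[
P^2\preceq(I+2\mathcal L)^{-1}\preceq\bigl(I+2a(I-E_i)\bigr)^{-1}=I-\frac{2a}{1+2a}(I-E_i).\qedhere
\]
\end{proof}

The second says that reversible chains move at most diffusively. It is the forward--backward martingale argument of~\cite{NPSS06}.

\begin{lemma}\label{lem:type}
Let $(Y_t)$ be a stationary reversible chain with kernel $K$, let $q\ge2$, and let $f(Y_0)\in L^q$. Then $\|f(Y_s)-f(Y_0)\|_{L^q}\le C\sqrt{qs}\,D$, where $D=\|f(Y_1)-f(Y_0)\|_{L^q}$.
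\end{lemma}
\begin{proof}
At the cost of one more step we may assume that $s$ is even. Sum the identity
\[
f(Y_{t+1})-f(Y_{t-1})=[f(Y_{t+1})-Kf(Y_t)]-[f(Y_{t-1})-Kf(Y_t)]
\]
over odd $t<s$. The first brackets are martingale differences. By reversibility, the second brackets are martingale differences in reversed time. Each bracket has $L^q$ norm at most $2D$. For martingale differences $\xi_t$ and $q\ge2$, one has $\|\sum_t\xi_t\|_{L^q}^2\le(q-1)\sum_t\|\xi_t\|_{L^q}^2$~\cite{Rio09}, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:samplers}]
We use the fact that a standard Gaussian has $L^q$ norm at most $\sqrt q$.

\emph{Coordinatewise samplers.}
Here $P=e^{-\mathcal L}$ with $\mathcal L=\sum_j(I-K_j)$. Each summand is nonnegative, so $\mathcal L\succeq a(I-E_i)$, and Lemma~\ref{lem:semigroup} applies. Given the clocks, every intermediate state has law $\pi$. A jump of $X_j$ equals the simultaneous jump of $r_j$. It is thus a difference of two standard Gaussians, and its conditional $L^q$ norm is at most $2\sqrt q$. The number of rings of clock $j$ in unit time has $L^q$ norm at most $Cq$. The unit-time displacement therefore has $L^q$ norm at most $Cq^{3/2}$. By Lemma~\ref{lem:type}, the displacement in time $s$ has $L^q$ norm at most $Cq^2\sqrt s$, which gives $\Lambda=Cq^2/\sqrt a$.

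\emph{Metropolis updates.}
Given $x_{-i}$, the update acts on $r_i$ as the random-walk Metropolis chain for $\mathcal N(0,1)$. With Gaussian proposals of standard deviation $1/b$, this chain has a positive spectral gap~\cite{ALPW24}. A centered Gaussian density with standard deviation in $[1/b,b]$ is everywhere at least $b^{-2}$ times the one with standard deviation $1/b$. The acceptance rule is the same, so the Dirichlet forms compare with the same factor.

\emph{Langevin diffusions.}
The process is reversible with Dirichlet form $\int\nabla f^\top G\nabla f\,d\pi$. This is at least $a\int(\partial_if)^2d\pi$, which is at least $a\|f-E_if\|_\pi^2$ by the one-dimensional Gaussian Poincar\'e inequality. So Lemma~\ref{lem:semigroup} applies. The increment $X_j^{(s)}-X_j^{(0)}$ is a centered Gaussian with variance
\[
2\int x_j\,(I-e^{-s\mathcal L})x_j\,d\pi\le2sG_{jj}\le2s,
\]
which gives $\Lambda=2\sqrt{q/a}$.

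\emph{Random scan.}
Here $P=p^{-1}\sum_jE_j$ satisfies $0\preceq P\preceq I$, so $I-P^2\succeq I-P\succeq p^{-1}(I-E_i)$. In at most $p$ steps, the number of updates of $j$ is binomial with mean at most one. As in the first case, the displacement then has $L^q$ norm at most $Cq^{3/2}$. Applying Lemma~\ref{lem:type} to $P^p$ bounds the displacement in $s$ steps by $Cq^2\sqrt{1+s/p}$.

\emph{Systematic scan: the local gap.}
The argument resembles the proof of the detectability lemma in~\cite{AAV16}. For a suitable ordering $j_1,\dots,j_p$ of the nodes, $Pf=f_p$, where $f_0=f$ and $f_l=E_{j_l}f_{l-1}$. Put
\[
\beta_l=\|f_{l-1}-f_l\|_\pi,\qquad \alpha_l=\|(I-E_i)f_l\|_\pi .
\]
By Pythagoras, $\sum_l\beta_l^2=\|f\|_\pi^2-\|Pf\|_\pi^2$. If $j_l\notin S_i$, then $E_{j_l}$ commutes with $E_i$, by conditional independence. In that case $(I-E_i)f_l$ is orthogonal to $(I-E_i)(f_{l-1}-f_l)$, so $\alpha_{l-1}^2\le\alpha_l^2+\beta_l^2$. If $j_l\in S_i$, the triangle inequality gives $\alpha_{l-1}\le\alpha_l+\beta_l$. Finally, $\alpha_l=0$ at the index where $j_l=i$. Backward induction from that index yields
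\[
\alpha_0\le\Bigl(\sum_l\beta_l^2\Bigr)^{1/2}+\sum_{l:\,j_l\in S_i}\beta_l\le(1+\sqrt d)\Bigl(\sum_l\beta_l^2\Bigr)^{1/2}.
\]
This is~\eqref{eq:gap} with $\gamma=1/(4d)$.

\emph{Systematic scan: the mobility.}
Label the nodes in scan order and write $\Theta=I+L+L^\top$ with $L$ strictly lower triangular. One sweep solves $(I+L)X^{(t)}+L^\top X^{(t-1)}=\xi^{(t)}$, where the $\xi^{(t)}$ are independent standard Gaussian vectors. This recursion is stable, since the Gauss--Seidel iteration converges for $\Theta\succ0$. The stationary process thus has spectral density $(2\pi)^{-1}A(\omega)^{-1}A(\omega)^{-*}$, where $A(\omega)=I+L+e^{-\mathrm i\omega}L^\top$. The matrix $e^{\mathrm i\omega/2}A(\omega)$ is a Hermitian matrix plus $\mathrm i\sin(\omega/2)I$, so $\|A(\omega)^{-1}\|\le1/|\sin(\omega/2)|$. Hence
\[
\operatorname{Var}\bigl(X_j^{(s)}-X_j^{(0)}\bigr)\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{4\sin^2(s\omega/2)}{\sin^2(\omega/2)}\,d\omega=4s .
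\]
The increment is a centered Gaussian, which gives $\Lambda=4\sqrt{dq}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:start}}\label{app:start}

\begin{proof}
Let $A=\sqrt{(\log M)/11}\ge1$. Take the two models $I$ and $I-\kappa(e_1e_2^\top+e_2e_1^\top)$. Under $\mu$, let $(x_1,x_2)$ be uniform on $[2A,2A+1]^2$, and let the other coordinates be independent standard Gaussians. Under either model, the density of $(x_1,x_2)$ on this square is at least $e^{-9A^2}/7\ge e^{-11A^2}$. So $\mu$ is $M$-warm for both.

Run the two chains with the same initial state, clocks, proposals $z$ and uniform acceptance variables $V$. Coordinates $3,\dots,p$ then agree at all times. The expected number of attempts at nodes $1$ and $2$ by time $n$ is $2n$. Consider two bad events concerning these attempts.
\begin{itemize}
\item The sum of $|z|$ over the attempts exceeds $A/2$. By Markov's inequality, this has probability at most $4n/A$.
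\item Some attempt has $z>0$ and $V\le e^{-Az/2}$. Since $\E[e^{-Az/2}\one\{z>0\}]\le1/A$, this has probability at most $2n/A$.
\end{itemize}
Suppose that neither occurs. Then $x_1$ and $x_2$ stay in $[3A/2,7A/2]$, so under either model their residuals $r$ are at least $3A/2-7A/8\ge A/2$. The Metropolis ratio is $\exp(-rz-z^2/2)$. It is at least $1$ for $z\in[-A/2,0]$ and at most $e^{-Az/2}$ for $z>0$. Both chains therefore accept exactly the nonpositive proposals, and their trajectories coincide.

The total variation distance between the two laws of the record is thus at most $6n/A$. This is at most $1/2$ when $n\le\sqrt{\log M}/40$. The two error probabilities of any estimator then sum to at least $1/2$.
\end{proof}

\end{document}
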